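# Scenario Scalability of Second-Stage Branching in Dual Decomposition: Tight Bounds in Fixed First-Stage Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how the smallest branch-and-bound tree grows with the number $N$ of scenarios when the dual decomposition of a two-stage stochastic mixed-integer program is combined with branching on second-stage integer variables. We fix the number $n$ of first-stage variables, which are continuous, and a bound on the number of integer assignments of each scenario. We assume that only integer variables carry second-stage cost. If a disjunction may involve $n$ scenarios, then $O(N^{n+1})$ nodes prove optimality. If it may involve only $k$ scenarios, where $1\le k<n$, the worst case is $N^{\Theta(\log N)}$. Under relatively complete recourse with a bounded cost range, allowing a small absolute gap $\epsilon$ changes this to $N^{\Theta(\log\min\{N,1/\epsilon\})}$. The upper bound is attained by a rule that imposes or forbids the whole integer part of one column, whereas branching on individual variables of both stages can require $2^{\Omega(N)}$ nodes. The lower bound uses one binary variable and one constraint per scenario. For zero gap and any fixed $\delta>0$, it survives the addition, at every node, of all inequalities valid for groups of $N^{1-\delta}$ scenarios.

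**Keywords** stochastic mixed-integer programming · dual decomposition · branch-and-price · tree size · Helly's theorem

**Mathematics Subject Classification** 90C11, 90C15, 90C57, 90C60, 52A35

## 1 Introduction

Dual decomposition (DD) bounds a stochastic mixed-integer program (SMIP) by means of one subproblem per scenario, and a branch-and-bound (BB) search closes the remaining gap [8,19,20]. We study the size of that search for

$$
z=\min\Big\{c^Tx+\sum_{j\in\mathcal J}p_jd_j^Ty_j\ :\ (x,y_j)\in G_j\ \ \forall j\in\mathcal J\Big\},\tag{1}
$$

where $\mathcal J=\{1,\dots,N\}$ and the probabilities $p_j$ are positive. The first-stage vector $x$ is continuous and lies in a polytope $X\subset\mathbb R^n$. Each set $G_j\subset X\times\mathbb R^{n_2}$ is nonempty and bounded, and is described by linear constraints and the integrality of some components of $y_j$. If each scenario receives a copy of $x$ and the equations between the copies are dualized, the best Lagrangian bound is the value of the Dantzig-Wolfe relaxation, in which $G_j$ is replaced by $\operatorname{conv}G_j$ [8].

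Two kinds of branching are used with this bound. Branch-and-price [20] branches on the integer variables, whose number grows with $N$. Carøe and Schultz [8] branch only on first-stage variables. Kim and Dandurand [19] improve the latter method by taking the branching point and variable from the Dantzig-Wolfe solution, and they prove finite termination for a positive tolerance on the dispersion of the columns. They motivate first-stage branching by the poor scaling of branch-and-price in $N$, and they propose the search for general disjunctions that exploit the SMIP structure. This raises two questions. How fast must a tree that branches on the second stage grow with $N$? How general must the disjunctions be for the growth to become polynomial?

To our knowledge, earlier analyses do not answer these questions. Ahmed, Tawarmalani, and Sahinidis [1] give a finite method for pure integer recourse with a fixed technology matrix. Dey, Molinaro, and Xu [13] prove a quasi-polynomial bound for random binary packing instances, with branching on the first stage. Nonlinear multipliers remove the duality gap by changing the subproblems [9,24]. For general integer programs, lower bounds are known for variable, sparse, and general disjunctions [17,4,12,16]. The closest is the trade-off between sparsity and tree size proved by Basu et al. [4] for a variant of Jeroslow's instance. These lower bounds do not concern small scenarios linked by a fixed number of variables. Problems with that structure have polynomial algorithms outside the BB framework (see [7,11]).

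In this work we answer both questions for fixed $n$. We call a value of the integer part of $y_j$ a *pattern*. In the following summary, the number of patterns per scenario is bounded, and continuous second-stage variables have zero cost unless stated otherwise. Pure integer recourse meets the latter condition.

- We give a rule that branches on one pattern of one scenario and proves optimality with $N^{O(\log N)}$ nodes. Under relatively complete recourse with a bounded cost range, it reaches a small gap $\epsilon$ with $N^{O(\log(1/\epsilon))}$ nodes (Theorem 1). After one integer variable is added per scenario, a polynomial bound at fixed $\epsilon$ also holds for continuous recourse with nonzero cost (Corollary 1).
- We show that disjunctions on $n$ scenarios prove optimality with $O(N^{n+1})$ nodes (Theorem 2).
- We prove that, for $n\ge2$, disjunctions on $n-1$ scenarios require $N^{\Omega(\log\min\{N,1/\epsilon\})}$ nodes in the worst case, whatever the selection rule (Theorem 3). This remains true when all groups of a fixed number of scenarios are convexified. Thus $n$ is the exact threshold for polynomial proofs of optimality, and Theorem 1 is tight up to a constant factor in the exponent.
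- We show that one additional first-stage variable makes such lower bounds immune to branching on first-stage variables (Proposition 2 and Corollary 3).

These results concern the size of search trees. They do not improve the best running time for (1) in fixed dimension, and we report no computations.

Section 2 defines the trees and their relaxations. Section 3 examines the existing branching methods and then develops the new ones. Section 4 proves the main lower bound, and Section 5 lists open questions.

## 2 Node Relaxations and Search Trees

Let $\mathcal P_j$ be the set of patterns that occur in $G_j$, and let $|\mathcal P_j|\le\kappa$ for all $j$. Patterns of different scenarios are regarded as distinct. The *region* $P_a\subseteq X$ of $a\in\mathcal P_j$ is the set of $x$ for which scenario $j$ has a feasible solution with pattern $a$. It is a polytope. Let $F(x)$ be the optimal value of (1) with $x$ fixed, which may be $+\infty$. We use the following assumptions where indicated.

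**Assumption 1** The continuous second-stage variables have zero cost. Hence each pattern $a\in\mathcal P_j$ has a cost $q_a=d_j^Ty_j$ that does not depend on $x$.

**Assumption 2** Every scenario is feasible for every $x\in X$, and $d_j^Ty_j$ varies by at most $\Delta>0$ over $G_j$.

A node $\mathcal N$ is described by the set $Y^{\mathcal N}\subseteq\prod_j\mathcal P_j$ of pattern vectors that satisfy its branching decisions. At the root this is the whole product. A *$k$-scenario disjunction* chooses $S\subseteq\mathcal J$ with $|S|\le k$, partitions $\prod_{j\in S}\mathcal P_j$ into two classes, and divides $Y^{\mathcal N}$ between two children accordingly. Every split disjunction on the integer variables of $k$ scenarios has this form.

For $S\subseteq\mathcal J$, let $G_S^{\mathcal N}$ be the set of $(x,(y_j)_{j\in S})$ such that $(x,y_j)\in G_j$ for $j\in S$ and the patterns agree on $S$ with some member of $Y^{\mathcal N}$. The *$g$-scenario bound* is

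$$
z_g(\mathcal N)=\min\Big\{c^Tx+\sum_jp_jd_j^Ty_j\ :\ (x,(y_j)_{j\in S})\in\operatorname{conv}G_S^{\mathcal N}\ \text{ whenever }1\le|S|\le g\Big\},\tag{2}
$$

with $\min\emptyset=+\infty$. For $k=g=1$, this is the DD bound with the branching constraints placed in the subproblems. For $g\ge k$, it enforces all branching constraints. In general it includes every linear inequality valid for one of the sets $G_S^{\mathcal N}$ with $|S|\le g$.

A tree *closes the gap to* $\epsilon\ge0$ if $z_g(\mathcal N)\ge z-\epsilon$ at every leaf. Any BB run that uses these bounds to certify an absolute gap $\epsilon$ produces such a tree. We write $T_{k,g}(\epsilon)$ for the least number of leaves of such a tree with $k$-scenario disjunctions. It is nonincreasing in $k$, $g$, and $\epsilon$. As in [13], a disjunction is not required to cut off the current relaxed solution.

For a set $A$ of patterns, put $P(A)=X\cap\bigcap_{a\in A}P_a$. Our upper bounds use only the following property of (2).

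**Lemma 1** *Let Assumption 1 hold. Suppose that $Y^{\mathcal N}\ne\emptyset$ and that each of its members contains the patterns in $A$. Let $a_j$ be a cheapest pattern of scenario $j$ occurring in $Y^{\mathcal N}$. Then*

$$
z_g(\mathcal N)\ge\min_{x\in P(A)}c^Tx+\sum_jp_jq_{a_j}.
$$

*Proof* The inequality $d_j^Ty_j\ge q_{a_j}$ holds on $G^{\mathcal N}_{\{j\}}$, and so does $x\in P_a$ for $a\in A\cap\mathcal P_j$. Both conditions are preserved by convex combinations. □

Order $\mathbb R^n$ lexicographically by $(c^Tx,x_1,\dots,x_n)$, and denote this order by $\prec$. When $P(A)\neq\emptyset$, let $v(A)$ be its least point. The next lemma is a standard consequence of Helly's theorem, which states that a finite family of convex sets in $\mathbb R^n$ with empty intersection has a subfamily of at most $n+1$ sets with empty intersection.

**Lemma 2** *If $P(A)\ne\emptyset$, then $v(A)=v(B)$ for some $B\subseteq A$ with $|B|\le n$.*

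*Proof* The convex set $\{x\in X:x\prec v(A)\}$ and the regions $P_a$, $a\in A$, have no common point. Hence at most $n+1$ of these sets have no common point. The first set is among them, because all the others contain $v(A)$. The remaining ones define $B$. □

Bounded integer first-stage variables can be enumerated at the top of the tree. This multiplies our upper bounds by the number of their values, so we do not consider them further.

## 3 Branching Methods for Dual Decomposition

### 3.1 Existing Branching Methods

We first record the limits of branching on individual variables.

#### 3.1.1 Branching on Second-Stage Variables

Part (a) below uses symmetry in the manner of Jeroslow [17]. Part (b) uses a midpoint argument of the kind found in [12].

**Proposition 1** *Let $N$ be even, $n=g=1$, and $\epsilon=1/8$.*

*(a) There is an instance satisfying Assumptions 1 and 2, with two binary variables per scenario, on which every tree that branches on individual binary variables and closes the gap to $\epsilon$ has at least $2^{N/4}$ leaves.*

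*(b) There is an instance satisfying Assumption 2, with at most one binary variable per scenario, for which $T_{1,1}(\epsilon)\ge e^{N/16}$.*

*Proof* In both parts take $X=[-1,1]$, $c=0$, and $p_j=1/N$.

(a) Let $\sigma_j=1$ for half of the scenarios and $\sigma_j=-1$ for the rest. Scenario $j$ has cost $-y_{j1}-y_{j2}$ and constraint

$$
\sigma_jx\ge\tfrac19-2(2-y_{j1}-y_{j2}).
$$

Then $z=-3/2$. Consider the $2^N$ vectors with every $y_j\in\{(1,0),(0,1)\}$. Suppose that a leaf contains one of them and fixes variables in fewer than $N/4$ scenarios. At $x=0$, those scenarios can have cost $-1$. Every other scenario can combine $(\sigma_j/9,(1,1))$ and $(-\sigma_j,(1,0))$ with weights $9/10$ and $1/10$, at cost $-1.9$. The bound is then at most $-1.675<z-\epsilon$, a contradiction. Thus a leaf contains at most $2^{3N/4}$ of these vectors.

(b) Give half of the scenarios the linear programming recourse value $|x|$. Each of the other $m=N/2$ scenarios minimizes $w\in[-1,1]$ subject to $w\ge x-2y$, $w\ge-x-2(1-y)$, and $y\in\{0,1\}$. Its value is $-|x|$, so $z=0$. At $x=0$, a scenario in which both values of $y$ remain available has relaxed cost $-1$. Hence two binary vectors in one leaf differ in at most $N/8=m/4$ positions. By Hoeffding's inequality, a leaf contains at most $2^me^{-m/8}$ of the $2^m$ vectors. □

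#### 3.1.2 Branching on First-Stage Variables

The methods of [8,19] are based on disjunctions $x_i\le\beta$ or $x_i\ge\beta$. We add such bounds to the sets $G_S^{\mathcal N}$ before convexification. A change of variables makes these disjunctions ineffective.

**Proposition 2** *For every instance and every integer $T\ge1$, there is an instance with $n+1$ first-stage variables, the same second-stage variables, and the following property. If a tree with at most $T$ leaves closes its gap to $\epsilon$ using first-stage variable disjunctions and scenario disjunctions, then a tree with no more leaves, using only those scenario disjunctions, closes the gap of the original instance to $\epsilon$.*

*Proof* Let $X\subseteq[-b,b]^n$ with $b\geq1$. Introduce $x'\in\mathbb R^{n+1}$ with $0\le x'_{n+1}\le3bT$, and substitute $x_i=x'_i-x'_{n+1}$ throughout (1). The optimal value is unchanged.

For $l=1,\dots,T$, the slice $x'_{n+1}=3bl$ is a copy of the original instance. On this slice all coordinates of $x'$ lie in $[3bl-b,3bl+b]$. These $T$ intervals are disjoint, and the tree has fewer than $T$ internal nodes. Hence one interval contains none of the thresholds $\beta$.

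At each first-stage disjunction, keep only the child containing that slice and contract the edge. At every remaining leaf, the relaxation of the original instance embeds in that of the new instance. Its value is therefore at least $z-\epsilon$. □

Applying this to Proposition 1(a) with $N=2$ shows that first-stage variable branching alone admits no bound in terms of $n$, $N$, $\kappa$, and $\Delta/\epsilon$. This is consistent with the termination theorem of [19], whose bound depends on the ranges of the variables.

### 3.2 Branching on Patterns of One Scenario

Our first method chooses a pattern $a$, *imposes* it in one child, and *forbids* it in the other. In the Dantzig-Wolfe master problem, this sets the total weight of the columns with pattern $a$ to one or zero. For a binary pattern, forbidding it adds one linear inequality to one subproblem.

Such branching is usually avoided, partly because it is unbalanced [3]. We exploit the imbalance by ensuring that every path imposes only logarithmically many patterns. Trees of this shape were used by Ehrenfeucht and Haussler [14] in learning theory.

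Let Assumption 1 hold, and let $z_{\rm UB}$ be the incumbent value. At a node, let $A$ be the set of imposed patterns, let $a_j$ be as in Lemma 1, and put $\bar q=\sum_jp_jq_{a_j}$. Define the convex set

$$
D=\{x\in P(A):\ c^Tx+\bar q<z_{\rm UB}-\epsilon\},\tag{3}
$$

with $D=\emptyset$ if $Y^{\mathcal N}=\emptyset$. If $D$ is empty, the node can be fathomed by Lemma 1. The set $D$ can only shrink when we pass to a child or improve the incumbent.

We measure $D$ by a weighted count of the points $v(B)$ that it contains. Fix $s\in(0,\infty]$, and give each pattern $a\in\mathcal P_j$ the weight

$$
\omega_a=\begin{cases}1,&a\in A,\\ \min\{1,sp_j\},&a\notin A.\end{cases}
$$

Call a set $B$ of at most $n$ patterns *live* if $P(B)\ne\emptyset$ and $v(B)\in D$. Here $B$ may be empty and may contain forbidden patterns. With $\omega(B)=\prod_{a\in B}\omega_a$, define

$$
\Phi=\sum_{B\text{ live}}\omega(B),\qquad
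\Phi_a=\sum_{B\text{ live},\ a\in B}\omega(B),\qquad
\Gamma_a=\Big(\frac1{\omega_a}-1\Big)\Phi_a.\tag{4}
$$

The quantity $\Gamma_a$ is the increase in $\Phi$ caused by raising $\omega_a$ to one.

By the centerpoint theorem [22], every finite weighted set in $\mathbb R^n$ has a *centerpoint*, that is, a point $x^0$ such that each closed halfspace containing $x^0$ carries at least $1/(n+1)$ of the total weight. See [5] for its use in optimization. We apply it to the points $v(B)$ with weights $\omega(B)$, for $B$ live, and select the centerpoint by any deterministic rule. A centerpoint lies in the convex hull of the weighted points, and hence in $D$.

```
Algorithm 1  Centerpoint Pattern Branching
 1: z_UB ← ∞; create the root and mark it open
 2: while there is an open node do
 3:    take any open node and mark it closed
 4:    compute D by (3)
 5:    if D ≠ ∅ then
 6:       compute the centerpoint x⁰
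 7:       if F(x⁰) < z_UB then z_UB ← F(x⁰) and go to line 4
 8:       J' ← { j : x⁰ is not in the region of a_j }
 9:       choose a ∈ { a_j : j ∈ J' } with the least Γ_a
10:       open one child that imposes a and one that forbids a
11:    end if
12: end while
```

Line 7 is the fixing-first heuristic of [19], applied at $x^0$. It returns to line 4 only finitely often at a node. Indeed, the finite family of live sets can only shrink, and an unchanged family gives the same $x^0$. In preparation for the bound on the tree size, we show that imposing the pattern chosen in line 9 reduces $\Phi$ by a constant factor.

**Lemma 3** *Let Assumption 1 hold. Suppose that either $s=\infty$, or Assumption 2 holds, $\epsilon>0$, and $s=2n(n+1)\Delta/\epsilon$. Then $J'\ne\emptyset$ in line 8. The potential of the forbidding child is at most $\Phi$, and that of the imposing child is at most*

$$
\Big(1-\frac1{2(n+1)}\Big)\Phi.
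$$

*Proof* In line 8 we have

$$
F(x^0)\ge z_{\rm UB}>c^Tx^0+\bar q+\epsilon.\tag{5}
$$

If $J'$ were empty, the patterns $a_j$ would give $F(x^0)\le c^Tx^0+\bar q$. Hence $J'\neq\emptyset$.

We claim that the chosen pattern satisfies $\Gamma_a\le\Phi/(2(n+1))$. If $\omega_{a_j}=1$ for some $j\in J'$, then $\Gamma_a=0$. This covers $s=\infty$. Otherwise $\omega_{a_j}=sp_j$ for all $j\in J'$. Assumption 2 gives

$$
F(x^0)\le c^Tx^0+\bar q+\Delta\sum_{j\in J'}p_j,
$$

so (5) implies $\sum_{j\in J'}p_j>\epsilon/\Delta$. Each live set has at most $n$ members. Counting as in Clarkson's sampling analysis [10], we obtain

$$
\frac{s\epsilon}{\Delta}\,\Gamma_a\le\sum_{j\in J'}sp_j\Gamma_{a_j}\le\sum_{j\in J'}\Phi_{a_j}\le n\Phi,
$$

which proves the claim.

Since $x^0\notin P_a$, some closed halfspace contains $x^0$ and is disjoint from $P_a$. Imposing $a$ therefore eliminates live sets of total weight at least $\Phi/(n+1)$. Raising $\omega_a$ to one adds at most $\Gamma_a$. Forbidding $a$ changes no weight and does not enlarge $D$. □

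**Theorem 1** *Under the hypotheses of Lemma 3, Algorithm 1 terminates with $z_{\rm UB}\le z+\epsilon$. Its tree closes the gap to $\epsilon$ with the bound $z_1$, and it has at most*

$$
(\kappa N+1)^{\,1+2n(n+1)\ln(1+\kappa\min\{N,s\})}
$$

*leaves. In particular, for fixed $n$ and $\kappa$, Assumption 1 alone gives $T_{1,1}(0)\le N^{O(\log N)}$.*

*Proof* The region of an imposed pattern contains $x^0$, and a forbidden pattern is not one of the $a_j$. Hence no pattern is chosen twice on a path, and the tree is finite. At every leaf, Lemma 1 gives $z_1(\mathcal N)\ge z_{\rm UB}-\epsilon\ge z-\epsilon$ for the final incumbent. If (1) is feasible, the leaf containing an optimal pattern vector has $z_1(\mathcal N)\le z$. Thus $z_{\rm UB}\le z+\epsilon$.

At the root the pattern weights sum to at most $\Omega=\kappa\min\{N,s\}$, so $\Phi\le(1+\Omega)^n$. At a node that is branched on, $D\ne\emptyset$ and therefore $v(A)\in D$. By Lemma 2, some subset of $A$ is live. That subset has weight one, so $\Phi\ge1$. Lemma 3 now yields

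$$
1\le(1+\Omega)^n\exp\Big(-\frac{|A|}{2(n+1)}\Big).
$$

Consequently, every leaf has at most $r=1+\lfloor2n(n+1)\ln(1+\Omega)\rfloor$ imposed patterns. Distinct leaves have distinct sets $A$, because one of them imposes a pattern that the other forbids. There are at most $(\kappa N+1)^r$ such sets. □

Proposition 1(b) shows that Assumption 1 cannot simply be dropped. At a positive tolerance, however, it can be enforced by making the recourse cost part of the pattern.

**Corollary 1** *Let Assumption 2 hold, let the recourse costs be arbitrary, and let $0<\epsilon\le\Delta$. On a reformulation with one additional integer variable per scenario, Algorithm 1 finds and certifies an $\epsilon$-optimal solution of (1) with a tree of at most*

$$
(1+4\kappa N\Delta/\epsilon)^{O(n^2\log(2n\kappa\Delta/\epsilon))}
$$

*leaves.*

*Proof* Let $\underline q_j$ be the minimum of $d_j^Ty_j$ over $G_j$. Add an integer variable $m_j\in\{0,\dots,\lceil2\Delta/\epsilon\rceil\}$ and the constraint $d_j^Ty_j\le\underline q_j+m_j\epsilon/2$. Use the right-hand side as the scenario cost. This raises $F(x)$ by an amount in $[0,\epsilon/2]$ for every $x\in X$. The new problem satisfies both assumptions, with cost range at most $2\Delta$ and at most $4\kappa\Delta/\epsilon$ patterns per scenario. Apply Theorem 1 with tolerance $\epsilon/2$. □

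### 3.3 Branching on Patterns of $n$ Scenarios

For a set $B$ of patterns from distinct scenarios, consider the disjunction "all patterns in $B$ are used, or not all are used." In the master problem, the second alternative says that the weights of these patterns sum to at most $|B|-1$. The next proof turns Wegner's sweep through a family of convex sets [23] into a search tree.

**Theorem 2** *Under Assumption 1, $T_{n,n}(0)\le(\kappa N+1)^{n+1}$.*

*Proof* List the nonempty sets $B$ of at most $n$ patterns from distinct scenarios with $P(B)\neq\emptyset$, in nonincreasing order of $v(B)$. Branch on them successively, always continuing in the "not all" child. Let $\mathcal N_B$ be the "all" child for $B$, and let $\mathcal N_\emptyset$ be the last "not all" child. This gives at most $(\kappa N+1)^n$ nodes $\mathcal N_B$.

At $\mathcal N_B$, consider each pattern $a$ with $v(B)\notin P_a$ whose scenario is not represented in $B$. Branch on these patterns successively, always continuing in the forbidding child. This creates at most $\kappa N+1$ leaves below $\mathcal N_B$.

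Consider the leaf that imposes $a$. If $P(B\cup\{a\})=\emptyset$, its relaxation is infeasible. Otherwise Lemma 2 gives $B'\subseteq B\cup\{a\}$ with $|B'|\le n$ and

$$
v(B')=v(B\cup\{a\})\succ v(B)\succeq v(\emptyset).
$$

Then $B'$ is nonempty and was excluded before $\mathcal N_B$ was created. The leaf contains no pattern vector, and its relaxation is again infeasible.

At the last leaf below $\mathcal N_B$, the region of every remaining pattern contains $v(B)$. By Lemma 1, its bound is at least $F(v(B))\ge z$. □

## 4 Lower Bound for Disjunctions on Fewer than $n$ Scenarios

Fix $n\ge2$. Our instances minimize the fraction of violated halfspaces in a list. They contain a hierarchy of nested regions, and the duality gap must be closed in every region at the bottom of the hierarchy. Enforcing $n-1$ halfspaces will advance the search by at most $n$ levels. Waiving a halfspace will achieve little, because it has many copies.

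Recursions with flattened affine copies are familiar from lower bounds for halving lines [15] and for planar linear programming with limited communication [2]. Here the construction must also give all the regions the same objective value and withstand any $n-1$ halfspaces at once.

We work in the $n$-dimensional space

$$
E=\{(t,\xi)\in\mathbb R\times\mathbb R^n:\ \xi_1+\dots+\xi_n=0\},
$$

which is identified with $\mathbb R^n$ by omitting $\xi_n$. A halfspace $\{\xi_r\ge\alpha t+\beta\}$ is called *admissible*, of *class* $r$ and *height* $\max\{|\alpha|,|\beta|\}$. A halfspace *cuts* a set if it contains some but not all of its points.

The *walls* are the $n$ halfspaces $\{\xi_r\ge-n^2\}$. A point satisfying all walls has $|\xi_r|\le n^3$ for every $r$. The first-stage polytope will be

$$
R=\{(t,\xi)\in E:\ |t|\le2,\ \xi_r\ge-n^2\ \ \forall r\}.
$$

All families of halfspaces below are counted with multiplicity.

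### 4.1 A Family with a Duality Gap

We begin with a small family whose gap survives the convexification of any $g$ members.

**Lemma 4** *For every $g\ge1$, there are a family $\mathcal H_0$ of at most $5ng$ admissible halfspaces of height at most one and numbers $\theta_H\in[0,1/2]$, $H\in\mathcal H_0$, with the following properties, where $\nu_0=2g$.*

*(a) Every point of $E$ violates at least $\nu_0$ members.*

*(b) $\sum_H\theta_H\le\nu_0-1/2$.*

*(c) For any $g$ or fewer members, there is a finitely supported random point of $R$, with mean zero, that violates each of these members $H$ with probability at most $\theta_H$.*

*Proof* We first ignore the requirements on the height and on membership in $R$. Put $m=4g+1$. For $s=1,\dots,m$, let

$$
H_s=\{\xi_1\ge st+1\}\ \text{ if $s$ is odd},\qquad H_s=\{\xi_2\ge-st+1\}\ \text{ if $s$ is even},
$$

with $\theta_{H_s}=\frac12-\frac1{4g}$. For each $r\ge3$, add $m$ copies of $\{\xi_r\ge0\}$ with $\theta_H=0$. Then (b) holds, since $m(\frac12-\frac1{4g})=2g-\frac12-\frac1{4g}$.

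For (a), we may assume that $\xi_r\ge0$ for $r\ge3$, so that $\xi_1+\xi_2\le0$. If $s$ is odd, $s'$ is even, and both $H_s$ and $H_{s'}$ hold, then $(s-s')t\le-2$. For $t\ge0$, each of the pairs $(2,3),\dots,(4g,4g+1)$ therefore contains a violated member. For $t<0$, the same holds for the pairs $(1,2),\dots,(4g-1,4g)$.

For (c), take a set of exactly $g$ indices that includes those of the given members $H_s$. Choose $s$ uniformly from this set, and independently choose $t=\pm2$ with equal probabilities. Put

$$
\xi_1=-\xi_2=st+(-1)^{s+1},\qquad \xi_r=0\quad(r\ge3).
$$

This point satisfies $H_s$. It satisfies any other $H_{s'}$ for at least one sign of $t$. Thus each of the $g$ halfspaces is violated with probability at most $\frac12-\frac1{2g}$. Now, with probability $\frac1{4g}$, replace the point by $-(4g-1)$ times its mean. The new mean is zero, and each violation probability is at most $\theta_H$.

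Finally, apply $(t,\xi)\mapsto(t/m,\xi/m^2)$ to the halfspaces and points. The heights become at most one, and all the points lie in $R$. □

### 4.2 Sites and Affine Copies

The constants in this subsection are rational and depend only on $n$. Let $I=\{-1,1\}\times\{1,\dots,n\}$. For $i=(\sigma,h)\in I$, define $e^i\in\mathbb R^n$ by

$$
e^i_h=-h(n-1),\qquad e^i_r=h\quad(r\ne h).
$$

For a number $t_i$ close to $\sigma$, the *site* $o_i$ and its *axis* $\ell^i$ are

$$
o_i=(t_i,e^i),\qquad \ell^i(t)=\Big(1+\frac{\sigma(t-t_i)}2\Big)e^i.
$$

We need two properties.

- **(G1)** If $i'\ne i$, all coordinates of $e^{i'}-\ell^i(t_{i'})$ are nonzero.
- **(G2)** If $i=(\sigma,h)$ and $i'=(-\sigma,h')$, all these coordinates except the one with index $h'$ are positive.

Suppose first that $t_{(\sigma,h)}=\sigma$ for all sites. The vector in question is then $e^{i'}-e^i$ for sites of equal sign and $e^{i'}$ for sites of opposite sign, and both properties hold. They persist under small perturbations. We may therefore fix *distinct* numbers $t_i\in(-2,2)$ for which they hold.

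The sites lie in the interior of $R$. Choose $\mu>0$ and disjoint neighborhoods $O_i\subset R$ of the sites such that, for $i'\ne i$, each coordinate of $\xi-\ell^i(t)$ has constant sign and absolute value at least $\mu$ on $O_{i'}$. Choose $\rho>0$ such that the slabs $Z_i=\{|t-t_i|\le\rho\}$ are disjoint, and choose $\gamma\ge1$ with $\gamma\rho>2n^3+1$.

For $0<\delta\le1$, the *pins* of site $i$ are the $2n$ admissible halfspaces

$$
\xi_r\ge e^i_r-\delta\pm\gamma(t-t_i),\qquad r=1,\dots,n.
$$

Their intersection $Q_i$ contains $o_i$ in its interior. The coordinates of $\xi-e^i$ sum to zero, so $|t-t_i|\le\delta$ and $|\xi_r-e^i_r|\le n\delta$ on $Q_i$. Fix $\delta$ small enough that $Q_i\subset O_i\cap Z_i$ for all $i$.

If a point satisfies the walls and lies outside $Z_i$, then $|\xi_r-e_r^i+\delta|<\gamma|t-t_i|$ for every $r$. This gives a third property.

- **(G3)** A point that satisfies the walls and lies outside $Z_i$ violates exactly $n$ pins of site $i$ and lies on the boundary of none.

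In particular, no site lies on the boundary of a wall or pin. Let $\bar h\ge4n^2$ bound the heights of all walls and pins. For $\eta>0$, define affine bijections of $E$ by

$$
\varphi_i(t,\xi)=\big(t_i+\eta t,\ \ell^i(t_i+\eta t)+\eta^2\xi\big).
$$

**Lemma 5** *For sufficiently small $\eta$, the following statements hold for every $i=(\sigma,h)$ and every admissible halfspace $H$ of height at most $\bar h$.*

*(a) $\varphi_i(R)\subset Q_i$, and no wall or pin cuts $\varphi_i(R)$.*

*(b) $\varphi_i(H)$ is admissible, has the class of $H$, has height at most $\bar h$, and cuts no $O_{i'}$ with $i'\ne i$.*

*(c) If the class of $H$ is not $h'$, then $\varphi_i(H)\supseteq O_{(-\sigma,h')}$.*

*Proof* Part (a) holds because $\varphi_i(R)$ shrinks to $o_i$ as $\eta\to0$. The image of $\{\xi_r\ge\alpha t+\beta\}$ is

$$
\{\xi_r-\ell^i_r(t)\ge\eta\alpha(t-t_i)+\eta^2\beta\}.\tag{6}
$$

For $\eta\le1/6$, its height is at most $2n^2+3\eta\bar h\le\bar h$. On $R$, the right-hand side in (6) has absolute value at most $5\eta\bar h$. If $5\eta\bar h<\mu$, membership of a point of $O_{i'}$ in (6) is determined by the sign of $\xi_r-\ell_r^i(t)$. Parts (b) and (c) follow from the choice of $O_{i'}$ and (G2). □

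We fix such a rational $\eta$.

### 4.3 The Recursive Family

For a family $\mathcal H_l$, let $V_l(x)$ be the number of members violated by $x$. Suppose that its members are admissible, of height at most $\bar h$, and that $V_l\ge\nu_l$ on $E$. Lemma 4 provides this for $l=0$.

By Lemma 5(b), the total number of violated members of the families $\varphi_{i'}(\mathcal H_l)$, $i'\ne i$, is constant on $O_i$. Call this number $f_i$, and put

$$
W=2n^2|\mathcal H_l|,\qquad W_i=2W+f_i,\qquad \Pi=n\sum_{i\in I}W_i,\qquad \nu_{l+1}=\Pi-2nW+n\nu_l.
$$

The family $\mathcal H_{l+1}$ consists of

- $n$ copies of $\varphi_i(\mathcal H_l)$ for every $i\in I$;
- $W_i$ copies of each pin of site $i$, for every $i\in I$;
- $\Pi$ copies of each wall.

Its members are again admissible and have height at most $\bar h$. The terms $f_i$ are chosen to equalize the sites, as the next lemma shows.

**Lemma 6** *We have $V_{l+1}\ge\nu_{l+1}$ on $E$, and*

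$$
V_{l+1}(x)-\nu_{l+1}=n\big(V_l(\varphi_i^{-1}(x))-\nu_l\big)\qquad\text{for }x\in Q_i.\tag{7}
$$

*Moreover, $|\mathcal H_l|\le gC^{l+1}$ for a constant $C\ge2$ that depends only on $n$.*

*Proof* Note that $nf_i\le W$ and $n\nu_l\le n|\mathcal H_l|\le W$.

A point $x\in Q_i$ satisfies the walls and the pins of site $i$, and it lies outside every other slab. By (G3),

$$
V_{l+1}(x)=(\Pi-nW_i)+nf_i+nV_l(\varphi_i^{-1}(x))=\Pi-2nW+nV_l(\varphi_i^{-1}(x)).
$$

This proves (7), and hence the lower bound on $Q_i$.

A point that violates a wall has $V_{l+1}(x)\ge\Pi\ge\nu_{l+1}$. By (G3), the same holds for a point that satisfies the walls and lies in no slab. A point of $Z_i\setminus Q_i$ that satisfies the walls violates at least one pin of site $i$. For such a point,

$$
V_{l+1}(x)\ge\Pi-(n-1)W_i\ge\Pi-2nW+W\ge\nu_{l+1}.
$$

Finally, $|\mathcal H_{l+1}|=W+(n+2)\Pi$ and $\Pi\le6n^2W$. Together with $|\mathcal H_0|\le5ng$, this proves the size bound. □

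Fix a depth $L$. For a word $u=i_1\cdots i_l$ over $I$, write $\varphi_u=\varphi_{i_1}\circ\dots\circ\varphi_{i_l}$ and $R_u=\varphi_u(R)$. Extending a word shrinks its region. Words of length $L$ are called *full*.

Unrolling the recursion represents each member of $\mathcal H_L$ as $\varphi_w(H')$. Here either $|w|<L$ and $H'$ is a wall or pin, or $w$ is full and $H'\in\mathcal H_0$. We call $w$ the *owner* of that member. A full word $v$ owns exactly $n^L$ copies of $\varphi_v(\mathcal H_0)$.

Part (b) of the next lemma is where the threshold $n$ enters.

**Lemma 7** *Let $v$ be a full word.*

*(a) No member with an owner other than $v$ cuts $R_v$. Exactly $\nu_L-n^L\nu_0$ of these members are disjoint from $R_v$.*

*(b) Let $u$ be a prefix of $v$ with $|u|\le L-n$. Take at most $n-1$ members, each of which is owned by $v$ or contains $R_v$. Then $u$ has an extension $u'$, with $|u'|\le|u|+n$, such that all these members contain $R_{u'}$.*

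*Proof* Write $v[m]$ for the prefix of length $m$. For a member $H$, let $m(H)$ be the length of the longest common prefix of $v$ and the owner of $H$. We claim that

$$
\text{if $H$ is not owned by $v$, then $H$ does not cut } R_{v[m(H)+1]}.\tag{8}
$$

To see this, apply $\varphi_{v[m(H)]}^{-1}$, and let $i$ be the next letter of $v$. The region becomes $\varphi_i(R)\subset O_i$. The halfspace becomes a wall, a pin, or $\varphi_{i'}(H')$ with $i'\ne i$ and $H'$ admissible of height at most $\bar h$. Thus (8) follows from Lemma 5(a) and (b).

(a) The first statement follows from (8). Iterating (7) gives

$$
V_L(\varphi_v(x))=\nu_L+n^L(V_0(x)-\nu_0)\qquad(x\in R).
$$

The members owned by $v$ contribute $n^LV_0(x)$, which proves the count.

(b) Choose $m\in\{|u|,\dots,|u|+n-1\}$ different from $m(H)$ for each of the given members. Put $w=v[m]$, and let $i=(\sigma,h)$ be the next letter of $v$.

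A given member with $m(H)<m$ is not owned by $v$, so it contains $R_v$. By (8), it contains $R_w$.

A given member with $m(H)>m$ has the form $\varphi_w(\varphi_i(H'))$, with $H'$ admissible of height at most $\bar h$. There are at most $n-1$ such members, so some class $h'$ occurs in none of them. Put $i'=(-\sigma,h')$. By Lemma 5(c), they all contain $\varphi_w(O_{i'})\supseteq R_{wi'}$. Hence $u'=wi'$ has the required property. □

### 4.4 Size of the Search Tree

Let $N\ge|\mathcal H_L|$ and $M=\lfloor N/|\mathcal H_L|\rfloor$. Form a list $H_1,\dots,H_N$ from $M$ copies of $\mathcal H_L$, padded with copies of a wall whose owner is the empty word. The padding contains $R$ and does not affect Lemma 7. Our SMIP is

$$
z=\min\Big\{\frac1N\sum_{j=1}^Ny_j\ :\ x\in R,\ \ y\in\{0,1\}^N,\ \ y_j=0\Rightarrow x\in H_j\ \ \forall j\Big\}.\tag{9}
$$

For $H_j=\{\xi_r\ge\alpha t+\beta\}$, the implication is the single constraint $\xi_r-\alpha t-\beta\ge-(n^2+3\bar h)y_j$. Every $H_j$ meets $R$, so both values of $y_j$ are patterns. Assumptions 1 and 2 hold with $\kappa=2$ and $\Delta=1$. By Lemma 6,

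$$
z\ge M\nu_L/N.\tag{10}
$$

We count leaves by an adversary argument in the style of the Prover-Delayer games of [21,6]. For a full word $v$, define the subcube

$$
Y_v=\{y\in\{0,1\}^N:\ y_j=1\text{ whenever $H_j$ is not owned by $v$ and }R_v\not\subseteq H_j\}.
$$

A *state* $(u,\tau)$ consists of a word $u$ of length at most $L$ and a partial assignment $\tau$ of $y$ such that $\tau_j=0$ implies $R_u\subseteq H_j$. Let $|\tau|$ be the number of assigned variables.

Let $Y(u,\tau)$ be the set of extensions of $\tau$ that belong to $Y_v$ for some full word $v$ extending $u$. For every such $v$, the assignment $\tau$ is consistent with $Y_v$. We say that a node $\mathcal N$ *holds* the state if $Y(u,\tau)\subseteq Y^{\mathcal N}$.

**Lemma 8** *If $\mathcal N$ holds a state $(u,\tau)$ with $|\tau|\le M/4$, then $z_g(\mathcal N)\le z-M/(4N)$.*

*Proof* Choose a full word $v$ extending $u$, and put $\bar x=\varphi_v(0)$. Define $\bar y$ as follows.

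- If $j$ is assigned, let $\bar y_j=\tau_j$.
- If $j$ is unassigned and $H_j$ is not owned by $v$, let $\bar y_j=0$ when $R_v\subseteq H_j$, and $\bar y_j=1$ otherwise.
- If $j$ is unassigned and $H_j=\varphi_v(H)$ is owned by $v$, let $\bar y_j=\theta_H$.

We show that $(\bar x,\bar y)$ is feasible in (2). Fix $S$ with $|S|\le g$. By Lemma 4(c), there is a random point $x\in R_v$ with mean $\bar x$ that violates $H_j$ with probability at most $\bar y_j$, for each $j\in S$ of the third kind. For these $j$, take a binary random variable $y_j$ with mean $\bar y_j$ that equals one whenever $x\notin H_j$. For the other $j\in S$, take $y_j=\bar y_j$.

Every outcome is feasible for the scenarios in $S$. It also agrees on $S$ with a member of $Y_v$ that extends $\tau$, so it lies in $G_S^{\mathcal N}$. Taking expectations proves feasibility.

By Lemmas 7(a) and 4(b),

$$
\sum_j\bar y_j\le|\tau|+M\Big(\nu_L-n^L\nu_0+n^L\big(\nu_0-\tfrac12\big)\Big)\le M\nu_L-\frac M4.
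$$

The result follows from (10). □

**Lemma 9** *Consider a tree of $(n-1)$-scenario disjunctions that closes the gap of (9) to $\epsilon<M/(4N)$ with the bound $z_g$. Suppose that a node holds $(u,\tau)$ and that integers $a,b\ge0$ satisfy*

$$
|u|+na\le L,\qquad|\tau|+nb\le M/4.
$$

*Then its subtree has at least $\binom ba$ leaves.*

*Proof* We use induction on the height of the subtree. The claim is trivial if $a=0$ or $b=0$, so let $a,b\ge1$. By Lemma 8, the node is not a leaf. Let $S$ be the set of scenarios in its disjunction. If all of $Y(u,\tau)$ goes to one child, apply the induction hypothesis to that child.

Otherwise, extend $\tau$ to $\tau'$ by assigning one to every unassigned variable in $S$. Then $(u,\tau')$ is a state. All members of $Y(u,\tau')$ agree on $S$, so one child holds this state. By induction, that child has at least $\binom{b-1}a$ leaves in its subtree.

Some $y\in Y(u,\tau)$ goes to the other child. Choose a full word $v$ extending $u$ with $y\in Y_v$. Each $H_j$ with $j\in S$ and $y_j=0$ is owned by $v$ or contains $R_v$. Lemma 7(b) gives an extension $u'$ of $u$, by at most $n$ letters, such that all these halfspaces contain $R_{u'}$.

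Extend $\tau$ to $\tau''$ by the values of $y$ on $S$. Then $(u',\tau'')$ is a state and $Y(u',\tau'')\subseteq Y(u,\tau)$. Its members agree with $y$ on $S$, so the other child holds this state. By induction, that child has at least $\binom{b-1}{a-1}$ leaves in its subtree. The two counts sum to $\binom ba$. □

We can now prove the main lower bound. We use the convention $1/0=\infty$.

**Theorem 3** *For every $n\ge2$ there are constants $c_n>0$ and $\Lambda_n$ with the following property. Let $N,g\ge1$ be integers, let $\epsilon\ge0$, and suppose that*

$$
\Lambda:=\frac{\min\{N,1/\epsilon\}}g\ge\Lambda_n.
$$

*Then there is an instance of (9), with $n$ continuous first-stage variables, $N$ equally likely scenarios, and one binary variable and one constraint per scenario, such that*

$$
T_{n-1,g}(\epsilon)\ge(N/g)^{c_n\ln\Lambda}.
$$

*Its coefficients are rational numbers with $O(\log N)$ bits, where the constant depends on $n$.*

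*Proof* Let $L$ be the largest integer with $8nC^{L+1}\le\sqrt\Lambda$. For sufficiently large $\Lambda_n$, we have $L\ge n$ and $L\ge\ln\Lambda/(4\ln C)$. Lemma 6 gives $|\mathcal H_L|\le g\sqrt\Lambda/(8n)\le N$. Hence

$$
M\ge\frac N{2|\mathcal H_L|}\ge\frac{4nN}{g\sqrt\Lambda}
\qquad\text{and}\qquad
\frac M{4N}\ge\frac n{g\sqrt\Lambda}>\frac1{g\Lambda}\ge\epsilon.
$$

The root holds the state with the empty word and the empty assignment. Apply Lemma 9 with $a=\lfloor L/n\rfloor$ and $b=\lfloor M/(4n)\rfloor$.

Since $\Lambda\le N/g$, we have $b\ge\lfloor\sqrt{N/g}\rfloor$ and $L/(2n)\le a\le\log_2(N/g)$. For sufficiently large $\Lambda_n$, it follows that $b/a\ge(N/g)^{1/4}$. Therefore

$$
T_{n-1,g}(\epsilon)\ge\binom ba\ge\Big(\frac ba\Big)^a\ge(N/g)^{\ln\Lambda/(32n\ln C)}.
$$

Each halfspace is obtained from one with $O(\log(2g))$-bit coefficients by at most $L$ fixed rational affine maps. This gives the bound on the encoding length. □

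For $\epsilon=0$ and $g=\lfloor N^{1-\delta}\rfloor$ with fixed $0<\delta<1$, the lower bound is still $N^{\Omega(\log N)}$. Thus inequalities valid for that many scenarios cannot replace disjunctions on $n$ scenarios.

Theorems 1–3 and the monotonicity of $T_{k,g}$ give the classification announced in the introduction.

**Corollary 2** *Fix $n\ge1$, $\kappa\ge2$, and $1\le k\le g$. Over instances satisfying Assumptions 1 and 2 with $\Delta=1$, and for $\min\{N,1/\epsilon\}$ sufficiently large,*

$$
\max T_{k,g}(\epsilon)=
\begin{cases}
N^{\Theta(\log\min\{N,1/\epsilon\})},&k<n,\\[2pt]
O(N^{n+1}),&k\ge n.
\end{cases}
$$

*The constants depend only on the fixed parameters. For $\epsilon=0$, Assumption 2 may be omitted.*

We also obtain lower bounds for any combination of the variable disjunctions used in [8,19,20].

**Corollary 3** *Consider trees that use the DD bound and may branch on any individual first-stage variable or second-stage binary variable.*

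*(a) With three continuous first-stage variables and one binary variable per scenario, closing the gap to $\epsilon$ can require $N^{\Omega(\log\min\{N,1/\epsilon\})}$ leaves, provided that $\min\{N,1/\epsilon\}$ is sufficiently large. Coefficients with $O(\log^2N)$ bits suffice.*

*(b) With two continuous first-stage variables, two binary variables per scenario, and $N$ even, closing the gap to $1/8$ can require $2^{N/4}$ leaves. Coefficients with $O(N)$ bits suffice.*

*Proof* Apply Proposition 2 to the instance of Theorem 3 with $n=2$ and $g=1$, and to the instance of Proposition 1(a). In each case let $T$ be the lower bound rounded up. The construction introduces one variable bound with $O(\log T)$ bits. □

## 5 Summary and Directions of Future Work

We have determined the worst-case dependence of second-stage branching on the number of scenarios, for a fixed number $n$ of continuous first-stage variables, boundedly many patterns per scenario, and recourse costs carried by integer variables. Branching on individual variables can be exponential in $N$. Branching on the patterns of one scenario is quasi-polynomial, and it is polynomial at each fixed tolerance under Assumption 2. Disjunctions on up to $n-1$ scenarios improve the worst-case exponent by at most a constant factor. Disjunctions on $n$ scenarios give polynomial trees even at zero tolerance.

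Several questions remain open.

- The exponent in Theorem 1 has a factor of order $n^2$, while the constant in Theorem 3 is not optimized. The correct dependence on $n$ is unknown.
- Algorithm 1 examines up to $(\kappa N+1)^n$ sets of patterns at a node, which is as costly as solving (1) by enumeration. It would be useful to have a comparable guarantee for a rule based only on the current columns and their weights, as the dispersion rule of [19] is.
- Theorem 3 does not cover branching on general linear functions of the first-stage variables, and it uses scenario-dependent constraint normals. Instances sampled from a fixed distribution may also admit smaller trees.
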